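\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mT}{\mathcal T}
\newcommand{\mV}{\mathcal V}
\newcommand{\mH}{\mathcal H}
\newcommand{\mX}{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\rk}{rank}

\title{Posterior Concentration without Logarithmic Loss\\ for Bayesian Trees and Forests on Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration rates for Bayesian regression trees are usually compared with the minimax rate for covariates that fill a cube, and they miss it by a logarithmic factor. We compare the posterior with the minimax risk for the design actually observed. For a spike-and-tree prior that favors compact cells, we show that the posterior attains this risk over H\"older classes of smoothness at most one, on every design, up to a factor polynomial in the doubling dimension of the design. The factor depends on neither the sample size $n$ nor the number $p$ of covariates, all of which may be active. Adaptation adds the usual subset selection term and a term of order $(\log\log n)/n$, which we show is unavoidable. The customary tree priors do not have this property: they can lose a power of $\log p$, and hence a power of $n$ in very high dimensions. The main step is geometric. In any ambient dimension, an axis-parallel tree with $O(K)$ leaves quantizes a doubling set within a constant factor of the best $K$ unrestricted centers.
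\end{abstract}

\section{Regression on an Arbitrary Design}

Bayesian CART and BART \cite{cgm98,dms98,cgm10} are routinely applied to many strongly dependent covariates. Such data occupy a small and uneven part of the covariate space, which can make estimation far easier than the number of covariates suggests. It is not obvious that trees can take full advantage of this, because each split looks at only one coordinate.

We study the question in the model
\begin{equation}\label{model}
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}N(0,1),\qquad 1\le i\le n,
\end{equation}
where the design $\mX=(x_1,\dots,x_n)$ consists of fixed points of $[0,1]^p$, possibly with ties. The function $f_0$ is $\alpha$-H\"older with coefficient $L$, where $0<\alpha\le1$. It depends on a set $S_0$ of $q_0$ covariates, and $q_0=p$ is allowed.

Ro\v{c}kov\'a and van der Pas \cite[Theorem 4.1]{rp} proved that the posterior under their spike-and-tree prior concentrates at the squared rate $n^{-2\alpha/(2\alpha+q_0)}\log n$. They require a regular design, $q_0L$ and $\|f_0\|_\infty$ of order at most $\log^{1/2}n$, and $\log p\lesssim n^{q_0/(2\alpha+q_0)}$. Later work covers branching process priors \cite{rs}, soft trees \cite{ly}, supremum norm loss \cite{cr}, piecewise anisotropic smoothness \cite{jr} and rotated trees \cite{hj}. Related results hold for optimal decision trees \cite{xgt}. These rates contain logarithmic factors, and they measure dimension by counting active coordinates or directions.

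Adaptation to the intrinsic dimension of the design is known for other methods. Gaussian process priors achieve it up to logarithms \cite{yd,twcd}. Dyadic classification trees achieve it on manifolds in a fixed ambient dimension \cite{sn}. Random projection trees, which use oblique splits, were proposed because the standard axis-parallel rules deteriorate with the ambient dimension \cite{df,kd}. The result closest to our geometric theorem comes from explainable clustering \cite{dfmr}. Makarychev and Shan \cite{ms} construct axis-parallel trees with $O(K)$ leaves whose $K$-means cost is within a factor $O(\log^2K\log\log K)$ of the optimum.

\subsection{Our Contributions}
Let $R_n$ be the minimax risk over the H\"older class \emph{for the given design}, with $S_0,\alpha,L$ known. Let $d$ be the doubling dimension of the design in the coordinates $S_0$. Our main result, Theorem \ref{thm:main}, gives a tree prior that uses none of $S_0,\alpha,L,d$ and whose posterior concentrates at the squared rate
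\[
d^{8\alpha}R_n+\frac{\log\binom p{q_0}+\log\log(n/\alpha)}{n}.
\]
The constants are universal. There is no condition on the design, on $p$, on $q_0$ or on $\|f_0\|_\infty$.

For fixed $q_0,\alpha,L$, this removes the regularity assumption and the logarithm from the rate of \cite{rp}. For a design on a $D$-dimensional surface of bounded distortion with all covariates active, it gives $n^{-2\alpha/(2\alpha+D)}$ uniformly in $p$. The result extends to forests and additive functions.

Our prior differs from that of \cite{rp}, and we prove that some change is necessary. Any method that ignores the scales of the covariates has risk at least of order $(\log p/n)^{2\alpha/(2\alpha+1)}$ on a design where ours has risk $O(n^{-2\alpha/(2\alpha+1)})$. We also prove that no method can dispense with the term $(\log\log n)/n$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. For $S\subseteq\{1,\dots,p\}$, the vector $x_S$ collects the coordinates in $S$, and $\mX_S=\{x_{1S},\dots,x_{nS}\}$. Sums over $i$ count ties with multiplicity. Expectation under \eqref{model} is $\E_0$. The symbols $C,C_0,c_0$ denote positive universal constants, and $C$ and $c_0$ may change between occurrences. A \emph{dyadic} number is an integer power of two. We assume $n\ge16$.

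\subsection{Outline}
Section \ref{sec:back} introduces the benchmark and two general tools. Section \ref{sec:part} states the geometric theorem. Sections \ref{sec:trees} and \ref{sec:forests} treat trees and forests, and Section \ref{sec:lower} gives the lower bounds. A discussion follows in Section \ref{sec:disc}. The proofs occupy Sections \ref{pf:main}--\ref{pf:oracle}.

\section{Background}\label{sec:back}

For nonempty $S$, $0<\alpha\le1$ and $L>0$, let
\[
\mH(S,\alpha,L)=\{f:[0,1]^p\to\R:\ |f(x)-f(y)|\le L\|x_S-y_S\|^\alpha\text{ for all }x,y\}.
\]
Our benchmark is
\[
R_n(S,\alpha,L)=\inf_{\hat f}\ \sup_{f_0\in\mH(S,\alpha,L)}\E_0\|\hat f-f_0\|_n^2,
\]
where the estimator may depend on $\mX,S,\alpha$ and $L$. Two features of the design govern its size.

\begin{definition}[Doubling dimension]
The doubling dimension $d(S)$ is the least integer $d\ge1$ such that every subset of $\mX_S$ is the union of at most $2^d$ sets of at most half its diameter.
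\end{definition}

Always $d(S)\le\min\{4|S|,\lceil\log_2n\rceil\}$, by a volume argument and by covering with singletons. If $\mX_S$ lies in a bi-Lipschitz image of $[0,1]^D$, then $d(S)$ is bounded in terms of $D$ and the distortion alone.

\begin{definition}[Quantization error]
For $K\ge1$, let
\[
Q_K(S,\alpha)=\min_{Z\subseteq\mX_S,\ 1\le|Z|\le K}\ \frac1n\sum_{i=1}^n\dist(x_{iS},Z)^{2\alpha}.
\]
\end{definition}

Averaging the responses over the Voronoi cells of $Z$ shows that $R_n\le\min_K\{L^2Q_K+K/n\}$. The next lemma is a converse.

\begin{lemma}\label{lem:minimax}
For every design,
\[
R_n(S,\alpha,L)\ge c_0\min_{K\ge1}\Big\{d(S)^{-2\alpha}L^2Q_K(S,\alpha)+\frac Kn\Big\}.
\]
\end{lemma}
\begin{proof}Section \ref{pf:minimax}.\end{proof}

The second tool is an oracle inequality. Its prior is the elliptical Laplace prior of Gao, van der Vaart and Zhou \cite{gvz}, and the statement is a version of their result. We include a short proof. Write $\theta_0=(f_0(x_i))_{i\le n}$.

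\begin{lemma}\label{lem:oracle}
Let $(V_m)$ be a countable family of nonzero subspaces of $\R^n$. Suppose that $H(m)\ge\dim V_m$ and $\sum_me^{-H(m)}\le1$. Give $(m,\theta)$ the prior with density proportional to $e^{-12H(m)-\|\theta\|}$ with respect to Lebesgue measure on $V_m$. If $u\ge\dist(\theta_0,V_{m^*})^2+H(m^*)$ for some $m^*$, then
\[
\E_0\,\Pi\big(\|\theta-\theta_0\|^2/16+H(m)>33u\mid Y\big)\le2e^{-u}.
\]
\end{lemma}
\begin{proof}Section \ref{pf:oracle}.\end{proof}

\section{On Tree Partitions as Quantizers}\label{sec:part}

A tree partition is obtained by repeatedly dividing a cell into $\{x_j\le u\}$ and $\{x_j>u\}$. We call it \emph{valid} if all thresholds are observed values and each cell contains a design point. Let $\mV_S^K$ be the set of valid trees with $K$ leaves that split only on coordinates in $S$. Not all of these coordinates have to be used. Trees that divide the design in the same way are identified.

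Any tree can be made valid without changing how it divides the design. Delete the splits that leave one side without design points, and move each remaining threshold to the largest observed value on its left.

\begin{definition}[Distortion]
The distortion of $\mT=\{\Omega_k\}_{k=1}^K\in\mV_S^K$ is
\[
\dis_\alpha(\mT;S)=\frac1n\sum_{k=1}^K\ \min_{z\in\mX_S}\sum_{i:\,x_i\in\Omega_k}\|x_{iS}-z\|^{2\alpha}.
\]
\end{definition}

This is an averaged form of the partition diameter used in \cite{rp}. It allows a cell to contain a few distant points. For $f_0\in\mH(S,\alpha,L)$, evaluating $f_0$ at the minimizing points gives a step function $f$ on $\mT$ with
\begin{equation}\label{approx}
\|f-f_0\|_n^2\le L^2\dis_\alpha(\mT;S).
\end{equation}
Every tree with $K$ leaves has distortion at least $Q_K$. The following theorem shows that restricting to axis-parallel splits costs little more.

\begin{theorem}\label{thm:geom}
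For every design, every nonempty $S$, every $0<\alpha\le1$ and every $K\ge1$, there is a valid tree $\mT$ with splits in $S$ and at most $36K$ leaves such that
\[
\dis_\alpha(\mT;S)\le C\,d(S)^{6\alpha}\,Q_K(S,\alpha).
\]
\end{theorem}
\begin{proof}Section \ref{pf:geom}.\end{proof}

\begin{remark}
For $\alpha=1$, the theorem replaces the factor $\log^2K\log\log K$ of \cite{ms} by one that is free of $K$, $n$ and $|S|$. We borrow two devices from \cite{ms}: thresholds whose squares are uniformly distributed, and the copying of a center to both sides of a nearby cut. The logarithms are removed by fitting a box to the data around each center, and by tying the number of cuts to a weighted count of centers that is summable over scales. The tree may be very unbalanced. Thus the theorem does not conflict with lower bounds on the depth that axis-parallel trees need to halve all diameters \cite{df}.
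\end{remark}

\section{Adaptation to the Design with Trees}\label{sec:trees}

\subsection{Ranked Spike-and-Tree Priors}
Like the prior of \cite{rp}, ours selects a set of covariates, a number of leaves, a tree and step heights. Their prior is uniform over trees of a given size, whereas ours prefers trees of small distortion. Priors that favor partitions with similar covariates within cells have been used before, for example in \cite{mqr}.

Put $\alpha_j=(1+1/\log n)^{1-j}$ for $j\ge1$. Sort $\mV_S^K$ by increasing $\dis_{\alpha_j}(\cdot\,;S)$, breaking ties arbitrarily, and let $\rk_j(\mT)$ be the position of $\mT$. A \emph{model} is a quadruple $m=(S,K,j,\mT)$ with $\mT\in\mV_S^K$. Its complexity is
\begin{equation}\tag{P1}\label{P1}
H(m)=K+2\log\Big\{8\,j\binom p{|S|}\rk_j(\mT)\Big\}.
\end{equation}
Since $\sum_{q=0}^p\binom pq^{-1}\le3$, we have
\begin{equation}\label{kraft}
\sum_me^{-H(m)}\le\frac1{e-1}\cdot\frac3{64}\Big(\frac{\pi^2}6\Big)^2<\frac12 .
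\end{equation}
Let $n_k$ be the number of design points in $\Omega_k$, and let $f=\sum_k\beta_k1_{\Omega_k}$. The joint prior is
\begin{equation}\tag{P2}\label{P2}
\Pi(m,d\beta)\ \propto\ \exp\{-12H(m)-\sqrt n\,\|f\|_n\}\prod_{k=1}^K\sqrt{n_k}\,d\beta_k .
\end{equation}
This is the prior of Lemma \ref{lem:oracle}, with $V_m$ spanned by the leaf indicators. The integral over $\beta$ depends only on $K\le n$. Hence the prior is proper, and given $(S,K,j)$ a tree has probability proportional to $\rk_j(\mT)^{-24}$. The prior depends on the design but not on the responses.

\subsection{Posterior Concentration for Ranked Trees}
Define the cost of adaptation and the best trade-off available to a tree by
\[
\gamma_n(S,\alpha)=\frac{\log\binom p{|S|}+\log\log(n/\alpha)}n,\qquad
\Psi_n(S,\alpha,L)=\min_{K,\ \mT\in\mV_S^K}\Big\{L^2\dis_\alpha(\mT;S)+\frac Kn\Big\}.
\]

\begin{theorem}\label{thm:main}
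Let the design be arbitrary and let $f_0\in\mH(S_0,\alpha,L)$. Use the prior \eqref{P1}--\eqref{P2}, and put
\begin{equation}\label{rate}
\varepsilon_n^2=d(S_0)^{8\alpha}R_n(S_0,\alpha,L)+\gamma_n(S_0,\alpha).
\end{equation}
Then, for all $M\ge1$,
\[
\E_0\,\Pi\Big(\|f-f_0\|_n^2+\frac Kn>CM\varepsilon_n^2\ \Big|\ Y\Big)\le2e^{-Mn\varepsilon_n^2}.
\]
In particular, the posterior risk $\E_0\int\|f-f_0\|_n^2\,d\Pi(f\mid Y)$ is at most $C\varepsilon_n^2$. Both statements also hold with $\Psi_n(S_0,\alpha,L)$ in place of the first term of \eqref{rate}.
\end{theorem}
\begin{proof}Section \ref{pf:main}.\end{proof}

Because $n\varepsilon_n^2\ge\log\log n$, the probability tends to zero already for $M=1$. The bound also shows that the posterior trees have $O(n\varepsilon_n^2)$ leaves. We first specialize to the setting of \cite{rp}.

\begin{corollary}[Sparse functions]\label{cor:sparse}
On every design, the conclusions of Theorem \ref{thm:main} hold with
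\[
\varepsilon_n^2=(L^2q_0^\alpha)^{q_0/(2\alpha+q_0)}\,n^{-2\alpha/(2\alpha+q_0)}+\gamma_n(S_0,\alpha).
\]
\end{corollary}
\begin{proof}
Divide each coordinate in $S_0$ into $\lfloor K^{1/q_0}\rfloor\ge K^{1/q_0}/2$ equal intervals. This gives a tree with at most $K$ leaves and distortion at most $(4q_0)^\alpha K^{-2\alpha/q_0}$. With $K=\lceil(nL^2q_0^\alpha)^{q_0/(2\alpha+q_0)}\rceil$ we get $\Psi_n\le CK/n$.
\end{proof}

For fixed $q_0,\alpha,L$, this is the minimax rate $n^{-2\alpha/(2\alpha+q_0)}+(q_0/n)\log(p/q_0)$ of Yang and Tokdar \cite{yt}, with no extra logarithm. If $\alpha$ is fixed, $q_0\max\{L,1\}\lesssim\log^{1/2}n$ and $\log p\lesssim n^{q_0/(2\alpha+q_0)}$, it is at most of the order obtained in \cite{rp}. The next corollary needs no sparsity.

\begin{corollary}[Low intrinsic dimension]\label{cor:dim}
Suppose that, for every $K$, the set $\mX_{S_0}$ can be covered by $K$ sets of diameter at most $AK^{-1/D}$. Then the conclusions of Theorem \ref{thm:main} hold with
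\[
\varepsilon_n^2=\big(d(S_0)^{6\alpha}A^{2\alpha}L^2\big)^{D/(2\alpha+D)}\,n^{-2\alpha/(2\alpha+D)}+\gamma_n(S_0,\alpha).
\]
\end{corollary}
\begin{proof}
Here $Q_K\le A^{2\alpha}K^{-2\alpha/D}$. Theorem \ref{thm:geom} with $K=\lceil(n\,d(S_0)^{6\alpha}A^{2\alpha}L^2)^{D/(2\alpha+D)}\rceil$ gives $\Psi_n\le CK/n$.
\end{proof}

When $S_0=\{1,\dots,p\}$, the binomial coefficient in $\gamma_n$ equals one, and $p$ disappears from the bound.

\begin{remark}
The ranking does not sacrifice the flexibility of trees. Take any valid tree with $K\ge2$ leaves, and let $S$ be the set of covariates it uses. Then $|S|<K\le n$ and $|\mV_S^K|\le(4|S|n)^K$, so the tree belongs to a model with $H(m)\le C(K\log n+|S|\log p)$. By Lemma \ref{lem:oracle}, for arbitrary $f_0$ the posterior competes with this tree at the usual price of $(K\log n+|S|\log p)/n$.
\end{remark}

\section{Ensembles of Ranked Trees}\label{sec:forests}

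An ensemble model is a finite sequence $m=(m^1,\dots,m^T)$ of tree models. Put $H(m)=\sum_tH(m^t)$ and $V_m=V_{m^1}+\dots+V_{m^T}$. By \eqref{kraft}, $\sum_me^{-H(m)}\le\sum_{T\ge1}2^{-T}=1$, so the prior of Lemma \ref{lem:oracle} is available. Each $\theta\in V_m$ is represented as a sum of trees, for instance with the step heights of least Euclidean norm.

\begin{theorem}\label{thm:forest}
Let $f_0=\sum_{t=1}^{T_0}f_0^t$ with $f_0^t\in\mH(S_0^t,\alpha^t,L^t)$, and let $\varepsilon_{n,t}^2$ be the rate \eqref{rate} for the $t$th component. On every design, the ensemble posterior satisfies the conclusions of Theorem \ref{thm:main} with $\varepsilon_n^2=T_0\sum_t\varepsilon_{n,t}^2$, where $K$ now denotes the total number of leaves.
\end{theorem}
\begin{proof}Section \ref{pf:main}.\end{proof}

The additive class contains each component class, so its minimax risk is at least the largest of the $R_n(S_0^t,\alpha^t,L^t)$. For bounded $T_0$ and bounded doubling dimensions, the ensemble is therefore minimax for the given design up to a constant and the terms $\gamma_n$. The components need not be identifiable. We claim no improvement over \cite{rp} when $T_0$ grows.

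\section{Limits of Adaptation}\label{sec:lower}

Call an estimator \emph{scale-free} if its fitted values do not change when a column of the design is multiplied by a positive number. The posterior means under the tree and forest priors of \cite{rp} are scale-free. So are those of Bayesian CART and BART, with or without Dirichlet splitting probabilities \cite{linero}, when the candidate thresholds are the observed values or are equally spaced over the observed range. A lower bound for the risk of the posterior mean is also a lower bound for the posterior risk.

\begin{theorem}\label{thm:scale}
Let $0<\alpha\le1$, let $n$ be sufficiently large, let $n^2\le p\le e^n$, and put $S=\{1,\dots,p\}$. For every scale-free estimator $\hat f$ there is a design with $d(S)\le4$, satisfying the hypothesis of Corollary \ref{cor:dim} with $A=4$ and $D=1$, on which
\[
\sup_{f_0\in\mH(S,\alpha,1)}\E_0\|\hat f-f_0\|_n^2\ge c_0\Big(\frac{\log p}n\Big)^{2\alpha/(2\alpha+1)}.
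\]
\end{theorem}
\begin{proof}Section \ref{pf:scale}.\end{proof}

For fixed $\alpha$, the ranked prior has posterior risk $O(n^{-2\alpha/(2\alpha+1)})$ on these designs. The gap is a power of $n$ when $\log p$ is a power of $n$. When $\log p$ is of order $n$, no scale-free method is even uniformly consistent.

The next result shows that the iterated logarithm in $\gamma_n$ is needed, even for a single covariate.

\begin{theorem}\label{thm:loglog}
For all sufficiently large $n$ there are a design in $[0,1]$ and finitely many classes $\mH_l=\mH(\{1\},a_l,L_l)$, with $1/2\le a_l\le1$, such that each class has minimax risk at most $6/n$, while
\[
\inf_{\hat f}\ \max_l\ \sup_{f_0\in\mH_l}\E_0\|\hat f-f_0\|_n^2\ge c_0\frac{\log\log n}n .
\]
\end{theorem}
\begin{proof}Section \ref{pf:loglog}.\end{proof}

\section{Discussion}\label{sec:disc}

On designs of bounded doubling dimension, axis-parallel splits cost only a constant factor in risk, however many coordinates there are. A prior that takes the geometry of the design into account transfers this property to the posterior, at an additive price for adaptation.

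Several limitations remain. The power of $d$ has not been optimized. The doubling dimension can be of order $\log n$, for instance when small full-dimensional noise is added to the covariates, and then our bound is a power of $\log n$ away from $R_n$. We treat the empirical norm, known noise variance and smoothness at most one. Finally, the ranking of all trees is a theoretical device, and we give no algorithm for sampling the posterior.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:forest}}\label{pf:main}

We suppress $S_0$ from the notation. Theorem \ref{thm:geom} and Lemma \ref{lem:minimax} give
\begin{equation}\label{psiR}
\Psi_n(\alpha,L)\le\min_K\{Cd^{6\alpha}L^2Q_K+36K/n\}\le Cd^{8\alpha}R_n .
\end{equation}
It therefore suffices to prove the version with $\Psi_n$. Note that $1/n\le\Psi_n\le1$ for all parameter values, because a tree with at most $n$ leaves separates all points of $\mX_{S_0}$.

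Let $j$ be the least index with $\alpha_j\le\alpha$. Then $\tau=\alpha/\alpha_j$ lies in $[1,1+1/\log n]$, and $j\le2+2\log n\log(1/\alpha)$. Put $L'=L^{1/\tau}$, so that $L^2r^{2\alpha}=(L'^2r^{2\alpha_j})^\tau$ for all $r\ge0$. We use the elementary inequalities
\[
s\le es^\tau+1/n\quad(s\ge0),\qquad\qquad s^\tau\le es\quad(0\le s\le n).
\]
Applying the first to each term of the distortion gives
\[
\Psi_n(\alpha_j,L')\le e\Psi_n(\alpha,L)+1/n\le4\Psi_n(\alpha,L).
\]
The minimum defining $\Psi_n(\alpha_j,L')$ is attained at a tree $\mT^*$ with $K^*$ leaves and $\rk_j(\mT^*)=1$. As this minimum is at most one, each of the terms $L'^2\|x_{iS_0}-z\|^{2\alpha_j}$ that make it up is at most $n$. The second inequality now gives
\[
L^2\dis_\alpha(\mT^*)+K^*/n\le e\Psi_n(\alpha_j,L')\le4e\Psi_n(\alpha,L).
\]
By \eqref{approx} and \eqref{P1}, the model $m^*=(S_0,K^*,j,\mT^*)$ satisfies
\begin{equation}\label{goodmodel}
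\dist(\theta_0,V_{m^*})^2+H(m^*)\le Cn(\Psi_n+\gamma_n).
\end{equation}
Apply Lemma \ref{lem:oracle} with $u=CMn\varepsilon_n^2$, and recall that $K\le H(m)$. This proves the tail bound. Since $n\varepsilon_n^2\ge1$, integration over $M$ bounds the posterior risk.

For Theorem \ref{thm:forest}, choose a model as in \eqref{goodmodel} for each component, and combine these models into an ensemble $m^*$. Complexities add. By the Cauchy--Schwarz inequality, $\dist(\theta_0,V_{m^*})^2$ is at most $T_0$ times the sum of the componentwise squared distances. Now \eqref{psiR} and Lemma \ref{lem:oracle} apply as before. \qed

\section{Proof of Theorem \ref{thm:geom}}\label{pf:geom}

We work in $\R^q$ with $q=|S|$, and write $X$ for $\mX_S$ and $x_i$ for $x_{iS}$. Put $d=\max\{d(S),4,\lceil\log_2(1/\alpha)\rceil\}$. Then $d\le4d(S)/\alpha$, so $d^{6\alpha}\le Cd(S)^{6\alpha}$ and it suffices to prove the bound with $d$. We repeatedly use that $d^{1/d}$ is bounded, along with the following consequence of doubling.
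\begin{itemize}
\item[(D)] A subset of $X$ of diameter at most $2^hr$ is the union of at most $2^{dh}$ sets of diameter at most $r$. If its points are more than $r$ apart, it has at most $2^{dh}$ points.
\end{itemize}

We build a random tree in which every cell carries a list of centers. Each phase of the construction halves the scale of the list. A center may be copied to several cells, which increases the number of leaves. A design point may also be separated from all copies of its center, which increases the distortion. We show that both effects are summable over scales.

\subsection{Centers and Boxes}
If $Q_K=0$, then $|X|\le K$ and a tree that separates all points will do. Otherwise put $\lambda=nQ_K/K$, and let $Z$ minimize $\sum_i\dist(x_i,Z)^{2\alpha}+\lambda|Z|$ over nonempty subsets of $X$. With $k=|Z|$ and $\delta_i=\dist(x_i,Z)$,
\begin{equation}\label{fl}
\sum_i\delta_i^{2\alpha}+\lambda k\le2nQ_K,\qquad k\le2K .
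\end{equation}

For dyadic $r$, choose $Z_r\subseteq Z$ maximal among sets whose points are more than $r$ apart, in such a way that $Z_{2r}\subseteq Z_r$. Define the \emph{level} of $c\in Z$ by $\ell_c=\sup\{r:c\in Z_r\}$. Exactly one center has infinite level. By construction:
\begin{itemize}
\item[(N1)] $\|c-c'\|>\min\{\ell_c,\ell_{c'}\}$ for distinct $c,c'\in Z$.
\item[(N2)] For $c\in Z$ and dyadic $r$, there is $c'\in Z$ with $\ell_{c'}\ge r$ and $\|c-c'\|\le r$.
\end{itemize}
If $\ell_c<\infty$, we fix such a $c'$ for $r=2\ell_c$ and call it the \emph{parent} $c^+$. The \emph{weight} of $c$ at a dyadic scale $\Delta$ is $w_c(\Delta)=\min\{1,\ell_c/\Delta\}^{1/d}$. It satisfies
\begin{equation}\label{sumw}
\sum_{\text{dyadic }\Delta>\ell_c}w_c(\Delta)\le\sum_{h\ge1}2^{-h/d}\le2d .
\end{equation}

For $v\in[0,\infty)^q$, write $[c\pm v]=\prod_j[c_j-v_j,c_j+v_j]$. The next lemma gives a small box that nearly contains the points close to $c$, at all scales at once.

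\begin{lemma}\label{lem:box}
For $c\in X$ and $r>0$ there is $v\in[0,\infty)^q$ with $\|v\|\le r$ such that
\[
\dist(x,[c\pm v])\le16\,\|x-c\|\,(\|x-c\|/r)^{1/d}\qquad\text{for all }x\in X .
\]
\end{lemma}
\begin{proof}
For $h\ge1$, let $X_h=\{x\in X:2^{-h-1}r<\|x-c\|\le2^{-h}r\}$. By (D), $X_h$ is the union of at most $2^h$ nonempty sets of diameter at most $2^{1-h-\lfloor h/d\rfloor}r$. Select one point from each. Let $v_j$ be the maximum of $|y_j-c_j|$ over all selected points $y$, for all $h$, with $v=0$ if there are none. Then $\|v\|^2\le\sum_h2^h4^{-h}r^2=r^2$, and the box contains every selected point. For $x\in X_h$, the distance to the box is at most
\[
2^{2-h-h/d}r\le8\|x-c\|(2\|x-c\|/r)^{1/d}.
\]
If $x=c$ or $\|x-c\|>r/2$, the claim holds because the box contains $c$.
\end{proof}

\subsection{One Phase}

\begin{lemma}\label{lem:phase}
Let $Z'\subseteq Z$ satisfy $\Delta/2<\diam Z'\le\Delta$ with $\Delta$ dyadic. Fix $o\in Z'$, write $w_c=w_c(\Delta)$, and put $W=\sum_{c\in Z\cap B(o,2\Delta)}w_c$. There is a random tree partition of $\R^q$, with a nonempty list of centers from $Z'$ attached to each cell, such that:
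\begin{itemize}
\item[(a)] Every list has diameter at most $\Delta/2$.
\item[(b)] The number $N_c$ of cells whose list contains $c\in Z'$ satisfies $N_c\ge1$ and $\E N_c\le1+w_c/(2d)$.
\item[(c)] For $c\in Z'$ and $x\in X$, the probability that $c$ is not on the list of the cell containing $x$ is at most
\[
C\,d\,w_c^{-1-2/d}\Big(\frac{\|x-c\|\log(eW)}{\Delta}\Big)^{2+2/d}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Translate so that $o=0$, and let $Z''=Z\cap B(0,2\Delta)$. By (N2), $W\ge1$. Put $t=C_0\log(eW)$, with $C_0\ge128$ to be chosen. For $c\in Z''$, let $\eta_c=w_c/(400\,d\,t)$, and take $v_c$ from Lemma \ref{lem:box} with $r=\eta_c\Delta$. Define
\[
B_c=[c\pm b_c],\qquad b_{cj}=2v_{cj}+\eta_c|c_j|,\qquad\text{so that}\qquad\|b_c\|\le4\eta_c\Delta\le\Delta/100 .
\]

A \emph{cut} is a pair $(j,u)$, representing the hyperplane $x_j=u$. Let $\Gamma$ be a Poisson process of cuts whose intensity $\nu$ has density $2t|u|/\Delta^2$ for each $j$. We restrict $u$ to a bounded interval large enough to cover $X$ and all boxes used below, so that $\Gamma$ is finite. The cuts divide $\R^q$ into \emph{grid cells}. In one coordinate, the cuts with $u_1\le u\le u_2$ have measure between
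\begin{equation}\label{nu}
\frac{t(u_2-u_1)^2}{2\Delta^2}\qquad\text{and}\qquad\frac{2t(u_2-u_1)\max\{|u_1|,|u_2|\}}{\Delta^2}.
\end{equation}
By the Cauchy--Schwarz inequality, if $\|c\|\le2\Delta$ and $\|b\|\le\Delta$, then
\begin{equation}\label{cross}
\nu(\text{cuts meeting }[c\pm b])\le\frac{4t}{\Delta^2}\sum_jb_j(|c_j|+b_j)\le\frac{12\,t\,\|b\|}\Delta .
\end{equation}
Call $\Gamma$ \emph{successful} if no grid cell meets two boxes $B_c,B_{c'}$ with $c,c'\in Z'$ and $\|c-c'\|>\Delta/2$.

\medskip\noindent\emph{Step 1: success has probability at least $1/2$.}
A union bound over all pairs would need $t$ of order $\log|Z'|$. We show that only about $tW$ centers matter.

Call $c\in Z''$ \emph{fine} if $\ell_c\le\Delta/64$, and \emph{coarse} otherwise. For fine $c$, let $A_c$ be the set of cuts meeting the box with center $c$ and half-widths $b_{cj}+|c^+_j-c_j|$. This box contains $B_c$ and $c^+$. Its vector of half-widths has norm at most $4\eta_c\Delta+2\ell_c\le\min\{1,3w_c\}\Delta$. Thus $\nu(A_c)\le36tw_c$ by \eqref{cross}. For coarse $c$, put $A_c=\emptyset$ and note that $w_c\ge1/64$. With $V=64tW$, there are at most $V$ coarse centers, and $\sum_c\nu(A_c)\le V$.

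Say that $c$ is \emph{marked} if it is coarse or $\Gamma$ meets $A_c$. Suppose a grid cell meets $B_c$ and $c$ is unmarked. Then the cell contains $c^+$. Starting at $c\in Z'$, follow parents until a marked center is reached. Levels at least double at each step, and each step starts from a fine center. The total displacement is therefore at most $\Delta/16$, so the chain stays in $Z''$, and the grid cell meets the box of its last center. Consequently, if $\Gamma$ fails, there are marked $a,a'\in Z''$ with $\|a-a'\|>3\Delta/8$ whose boxes meet a common grid cell. Those boxes are at least $\Delta/4$ apart. By \eqref{nu}, the set $G_{aa'}$ of cuts strictly separating them has measure at least $t/32$, and $\Gamma$ misses it.

Let $F$ be the set of cuts that belong to more than $4V$ of the sets $A_c$. Then $\nu(F)\le1/4$, so $\Gamma$ meets $F$ with probability at most $1/4$. Put $A_c'=A_c\setminus F$. Let $\pi_c=\nu(A_c')$ for fine $c$, and $\pi_c=1$ for coarse $c$. A Poisson process meets two sets $E,E'$ with probability at most $\nu(E)\nu(E')+\nu(E\cap E')$, and its restrictions to $G_{aa'}$ and to the complement are independent. Hence
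\[
\Pr(a,a'\text{ marked},\ \Gamma\cap(F\cup G_{aa'})=\emptyset)\le e^{-t/32}\{\pi_a\pi_{a'}+\nu(A'_a\cap A'_{a'})\}.
\]
We have $\sum_c\pi_c\le2V$ and $\sum_{a,a'}\nu(A_a'\cap A'_{a'})\le4V\sum_a\nu(A_a')\le4V^2$. Since $W^2\le e^{t/64}$, the probability of failure is at most
\[
\tfrac14+8V^2e^{-t/32}\le\tfrac14+2^{15}t^2e^{-t/64}\le\tfrac12
\]
once $C_0$ is large enough. From now on we condition $\Gamma$ on success. This at most doubles the expectation of any nonnegative variable.

\medskip\noindent\emph{Step 2: the tree.}
Let $U=\bigcup_{c\in Z'}B_c$. Go through the cuts of $\Gamma$ one at a time, and apply each to those current cells whose two halves would both meet $U$. Each resulting cell $\Omega$ is a union of grid cells. The set $\Omega\cap U$ is nonempty and lies on one side of every cut, so it lies in a single grid cell. Give $\Omega$ the list $\{c\in Z':B_c\cap\Omega\ne\emptyset\}$. Success then implies (a).

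\medskip\noindent\emph{Step 3: copies.}
Clearly $N_c\ge1$. Also $N_c\le\prod_j(1+P_j)$, where $P_j$ counts the cuts in coordinate $j$ that meet $B_c$. Before conditioning, the $P_j$ are independent, and by \eqref{cross} their means sum to at most $s=48t\eta_c\le1$. After conditioning,
\[
\E(N_c-1)\le2(e^s-1)\le4s\le w_c/(2d).
\]
This is (b).

\medskip\noindent\emph{Step 4: separation.}
Put $g_j=(|x_j-c_j|-v_{cj})_+$, so that $\|g\|=\dist(x,[c\pm v_c])$. If $c$ is missing from the list of the cell of $x$, some cut separates $x$ from its nearest point in $B_c$. These two points differ in coordinate $j$ only if $g_j>v_{cj}+\eta_c|c_j|$. In that case the interval between them has length at most $g_j$, and its endpoints have absolute value at most $|c_j|+v_{cj}+g_j\le2g_j/\eta_c$. By \eqref{nu} and Lemma \ref{lem:box}, the conditional probability of such a cut is at most
\[
\frac{8t\|g\|^2}{\eta_c\Delta^2}\le Ct\,\eta_c^{-1-2/d}\Big(\frac{\|x-c\|}\Delta\Big)^{2+2/d}.
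\]
Substituting the values of $\eta_c$ and $t$ gives (c).
\end{proof}

\subsection{The Number of Leaves}
Start from the cell $\R^q$ with list $Z$. Whenever a cell has a list of two or more centers, refine it by an independent phase from Lemma \ref{lem:phase}. Cells that become empty under intersection are kept for the purpose of counting. Along any path the dyadic scales strictly decrease, so the construction stops after a bounded number of generations. The result is a tree with $N$ leaves, each with a single center, and $\E N<\infty$ by (b). By (a) and (b), each phase creates at least two cells. Hence there are fewer than $N$ phases.

The total length of the current lists starts at $k$ and ends at $N$. A phase increases it by $\sum_c(N_c-1)$. We split these increments into two classes.

First consider, for a fixed $c$, the phases with $\Delta>\ell_c$. They come first along every path, and each scale occurs at most once on a path. By (b), \eqref{sumw} and induction over scales, the expected number of copies of $c$ after all these phases is at most
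\[
\prod_{\Delta>\ell_c}\Big(1+\frac{w_c(\Delta)}{2d}\Big)\le e .
\]
Next, by (N1), the list in a phase of scale $\Delta$ contains at most one center with $\ell_c\ge\Delta$. Its increment has conditional expectation at most $1/2$. Altogether $\E N\le ek+\E N/2$, and so
\begin{equation}\label{leaves}
\E N\le6k\le12K .
\end{equation}

\subsection{The Distortion}
Let $z_i$ be the center of the leaf containing $x_i$. If $\delta_i=0$, then $z_i=x_i$ almost surely, by (c) with $c=x_i$. Otherwise let $\rho_i$ be dyadic with $\rho_i/2<\delta_i\le\rho_i$. By (N2) there is $c\in Z$ with $\ell_c\ge\rho_i$ and $\|x_i-c\|\le2\rho_i$.

The lists along the path of $x_i$ are nested and all contain $z_i$. If $c$ is never lost from these lists, or is lost in a phase with $\Delta\le\rho_i$, then $\|x_i-z_i\|\le3\rho_i$. If it is lost in a phase with $\Delta=2^h\rho_i$ and $h\ge1$, then $\|x_i-z_i\|\le2\Delta$. In any phase of that scale whose list contains $c$, we have $w_c\ge2^{-h/d}$ and
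\[
W\le W_{ih}:=\sum_{c'\in Z\cap B(x_i,4\Delta)}w_{c'}(\Delta).
\]
The number $W_{ih}$ is not random, and it is at least one by (N2). Since $d\ge4$, we have $w_c^{-1-2/d}\,2^{-2h/d}\le2^{-h/(2d)}$. Summing (c) over the scales gives
\begin{equation}\label{pointwise}
\E\|x_i-z_i\|^2\le C\delta_i^2\Big\{1+d\sum_{h\ge1}2^{-h/(2d)}\log^{2+2/d}(eW_{ih})\Big\}.
\end{equation}

Call the pair $(i,h)$ \emph{crowded} if $W_{ih}>2^{4d(h+5)}$. The other pairs contribute at most
\[
Cd\sum_{h\ge1}2^{-h/(2d)}(dh)^{2+2/d}\le Cd^6
\]
to the braces in \eqref{pointwise}. The crowded pairs contribute at most
\[
\Lambda_i=d\sum_{h:\,(i,h)\text{ crowded}}\log^3(eW_{ih}).
\]
Jensen's inequality, together with $(a+b)^\alpha\le a^\alpha+b$ for $a\ge1$ and $b\ge0$, yields
\begin{equation}\label{jensen}
\E\|x_i-z_i\|^{2\alpha}\le C\delta_i^{2\alpha}(d^{6\alpha}+\Lambda_i).
\end{equation}
We claim that
\begin{equation}\label{charge}
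\sum_{i:\,\delta_i>0}\delta_i^{2\alpha}\Lambda_i\le C\lambda k .
\end{equation}

For each dyadic $\Delta$, choose a maximal set $X^\Delta\subseteq X$ of points more than $\Delta$ apart. For $y\in X^\Delta$ and $h\ge1$, let
\[
I(h,\Delta,y)=\{i:\ \delta_i>0,\ 2^h\rho_i=\Delta,\ \|x_i-y\|\le\Delta\}.
\]
For each $h$, these sets cover all $i$ with $\delta_i>0$. By (D), the points indexed by $I(h,\Delta,y)$ fall into at most $2^{d(h+3)}$ sets of diameter at most $2^{-h-2}\Delta<\delta_i/2$. Adding one point of each set to $Z$ would at least halve each of these $\delta_i$, at a cost of $\lambda$ per point. As $Z$ is optimal and $1-4^{-\alpha}\ge3\alpha/4\ge2^{-d-1}$, it follows that
\begin{equation}\label{exchange}
\sum_{i\in I(h,\Delta,y)}\delta_i^{2\alpha}\le2\lambda\,2^{d(h+4)} .
\end{equation}

Let $W^\circ(\Delta,y)$ be the sum of $w_c(\Delta)$ over those $c\in Z\cap B(y,5\Delta)$ with $\ell_c<\Delta$. By (N1) and (D), this ball contains at most $2^{4d}$ other centers. So for $i\in I(h,\Delta,y)$ we have $W_{ih}\le W^\circ(\Delta,y)+2^{4d}$. If $(i,h)$ is crowded, this implies $W_{ih}\le2W^\circ(\Delta,y)$, and therefore
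\begin{equation}\label{crowd}
\log^3(eW_{ih})\le C\sqrt{W_{ih}}\le C\,2^{-2d(h+5)}\,W^\circ(\Delta,y).
\end{equation}
Again by (D), each center lies within $5\Delta$ of at most $2^{4d}$ points of $X^\Delta$. With \eqref{sumw}, this gives $\sum_\Delta\sum_yW^\circ(\Delta,y)\le2^{4d}\cdot2dk$. Combining this with \eqref{exchange} and \eqref{crowd}, the left side of \eqref{charge} is at most
\[
C\lambda k\,d^2\sum_{h\ge1}2^{d(h+4)-2d(h+5)+4d}=C\lambda k\,d^2\sum_{h\ge1}2^{-d(h+2)}\le C\lambda k .
\]
This proves the claim.

By \eqref{fl}, \eqref{jensen} and \eqref{charge}, we have $\E\sum_i\|x_i-z_i\|^{2\alpha}\le Cd^{6\alpha}nQ_K$. By Markov's inequality, with positive probability both this sum and $N$ are at most three times their expectations. Fix such an outcome and make the tree valid as in Section \ref{sec:part}. By \eqref{leaves}, it has at most $36K$ leaves. \qed

\section{Proofs of Theorems \ref{thm:scale} and \ref{thm:loglog}}

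We use two standard facts \cite[Chapter 2]{tsy}. By Fano's inequality, if an index is uniform over $J$ distributions with pairwise Kullback--Leibler divergences at most $\kappa$, then every decoder errs with probability at least $1-(\kappa+\log2)/\log J$. By the Varshamov--Gilbert bound, for $m\ge8$ there are at least $2^{m/8}$ vectors in $\{0,1\}^m$ with pairwise Hamming distances at least $m/8$.

\subsection{Theorem \ref{thm:scale}}\label{pf:scale}
Put $G=\lceil(n/\log p)^{1/(2\alpha+1)}\rceil$, $m=\lfloor n/G\rfloor$ and $J=\lfloor p^{1/50}\rfloor$. For large $n$ we have $G\le2n/\log p$, $m\ge n/(2G)\ge(\log p)/4$, $J\le2^{m/8}$ and $1+GJ\le p$. Choose $\omega^1,\dots,\omega^J\in\{0,1\}^m$ at pairwise Hamming distance at least $m/8$.

Form $G$ groups of $m$ observations. The first column of the design equals $g/G$ on group $g$. For each $g\le G$ and $l\le J$, there is a \emph{binary column} equal to $s_{gl}\,\omega^l$ on group $g$ and to zero elsewhere. Leftover observations join the first group, with zeros in all binary columns. Unused columns are zero. Given $\sigma\in\{1,\dots,J\}^G$, set $s_{g\sigma_g}=1/G$, and let the other scales of group $g$ be $4^{-1}/G,4^{-2}/G,\dots$ in any order. The designs $\mX^\sigma$ so obtained differ only in the scales of their columns. Thus the fitted values of $\hat f$ are the same function of $Y$ for all $\sigma$.

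\medskip\noindent\emph{Geometry.}
The binary columns contribute less than $2/G$ to any distance. Points of one group that agree on its $k$ largest columns are less than $2\cdot4^{-k}/G$ apart.

For $K\le G$, dividing the first coordinate into $K$ equal intervals gives a cover by sets of diameter at most $3/K$. For $K>G$, dividing each group according to its $\lfloor\log_2(K/G)\rfloor$ largest columns (or all of them, if there are fewer) gives at most $K$ sets of diameter at most $4/K$.

Now take a subset of diameter $\Delta>0$. If it lies in one group, the largest column on which it varies splits it into two sets of diameter at most $\Delta/2$. If it meets several groups and $\Delta<8/G$, then $\Delta\ge1/G$ and it meets at most eight groups. Splitting each by its largest column gives at most $16$ sets of diameter at most $\Delta/2$. If $\Delta\ge8/G$, four intervals in the first coordinate suffice. Hence $d(S)\le4$.

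\medskip\noindent\emph{Risk.}
Define $f_\sigma$ on $\mX^\sigma$ to be $G^{-\alpha}\omega^{\sigma_g}/20$ on group $g$, and zero at the leftover points. Points with different values are at least $1/G$ apart, so $f_\sigma$ is $\alpha$-H\"older with coefficient at most one. The formula $\min_i\{f_\sigma(x_i)+\|x-x_i\|^\alpha\}$ extends it to a member of $\mH(S,\alpha,1)$.

Let $\sigma$ be uniform. Only group $g$ carries information about $\sigma_g$. The relevant divergences are at most $mG^{-2\alpha}/800\le(\log p)/800\le(\log J)/8$. By Fano's inequality, decoding $\sigma_g$ from the candidate nearest to $\hat f$ fails with probability at least $1/2$. On that event the squared error summed over group $g$ is at least $mG^{-2\alpha}/(32\cdot400)$. Summing over groups shows that the risk, averaged over $\sigma$, is at least $c_0G^{-2\alpha}$. Some $\sigma$ attains the average. \qed

\subsection{Theorem \ref{thm:loglog}}\label{pf:loglog}
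Let $J=\lfloor(\log n)^{1/3}\rfloor$. For $1\le k\le J$, place $n_k=J^{4Jk-k^2}$ observations at $t_k=J^{-2Jk}$. This uses at most $J^{3J^2+1}\le n$ observations for large $n$. Place the others at zero. For $1\le l\le J$, put $a_l=1-l/(2J)$ and $L_l^2=J^{1-l^2}$. Then
\[
n_kL_l^2\,t_k^{2a_l}=J^{1-(k-l)^2}.
\]
For the class $\mH_l$, fit one mean to the observations at $t_l$ and another to all the rest. The total variance is at most $2$. Comparison with the constant $f_0(0)$ bounds the total squared bias by $\sum_{k\ne l}J^{1-(k-l)^2}\le4$. The minimax risk is therefore at most $6/n$.

The function $L_l(t_l/2-|x-t_l|)_+^{a_l}$ belongs to $\mH_l$ and vanishes at all design points other than $t_l$. Its squared values sum to at least $J/4$. Scaling it down gives $f_l\in\mH_l$ with $n\|f_l\|_n^2=(\log J)/4$. The $f_l$ have pairwise divergences $(\log J)/4$ and pairwise squared distances $(\log J)/(2n)$. By Fano's inequality, every estimator has risk at least $(\log J)/(16n)$ at one of them, for large $n$. \qed

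\section{Proof of Lemma \ref{lem:minimax}}\label{pf:minimax}

The proof combines known devices. Local radii that balance bias against sample size are standard in regression with uneven designs; see, for example, \cite{shz}. Step 1 follows the analysis of such radii in facility location \cite{mp,bcis}. Step 2 is a ball-growing argument in the style of \cite{ap}.

Write $X=\mX_S$, $x_i=x_{iS}$ and $d=d(S)$, and put $L_0=L/\{2(100d)^\alpha\}$. For $x\in X$, define
\[
r(x)=\inf\{r>0:\ L_0^2r^{2\alpha}\,\#\{i:\|x_i-x\|\le r\}\ge1\}.
\]
The function $r$ is positive, and it is $1$-Lipschitz by inclusion of balls. The closed ball of radius $r(x)$ about $x$ contains at least $L_0^{-2}r(x)^{-2\alpha}$ observations, and the open ball contains at most that many. For a set $E$, let $\mu(E)=\sum_{i:x_i\in E}L_0^2r(x_i)^{2\alpha}$.

\medskip\noindent\emph{Step 1: the radii bound the quantization trade-off.}
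Scan $X$ in order of increasing $r$, and add $x$ to a set $Z$ unless a previously added point lies within $2r(x)$. Then $L_0^2\sum_i\dist(x_i,Z)^{2\alpha}\le4\mu(X)$, and the balls $B(c,r(c))$ with $c\in Z$ are disjoint. Every $x\in X\cap B(c,r(c))$ has $r(x)\ge r(c)/2$. Otherwise a point added before $c$ would lie within $2r(x)<r(c)$ of $x$, and hence within $2r(c)$ of $c$. Each ball therefore has $\mu$-measure at least $1/4$, so $|Z|\le4\mu(X)$. It follows that
\begin{equation}\label{mu}
\min_K\{nL_0^2Q_K+K\}\le8\mu(X).
\end{equation}

\noindent\emph{Step 2: separated clusters carry half of $\mu$.}
Start with $U=X$. Choose $y\in U$ maximizing $\mu(U\cap B(y,r(y)/8))$, and write $r=r(y)$. The set $U\cap B(y,r/4)$ is the union of at most $2^{3d}$ sets of diameter at most $r/16$. Each of these lies in $B(y',r(y')/8)$ for any of its points $y'$, because $r(y')\ge3r/4$. Hence
\[
\mu(U\cap B(y,r/4))\le2^{3d}\mu(U\cap B(y,r/8)).
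\]
Divide $[r/8,r/4]$ into $3d$ equal intervals. One of them, $[a,a']$, satisfies $\mu(U\cap B(y,a'))\le2\mu(U\cap B(y,a))$. Record the cluster $G_y=U\cap B(y,a)$, remove $B(y,a')$ from $U$, and repeat until $U$ is empty. Then $\sum_y\mu(G_y)\ge\mu(X)/2$.

If $y$ is chosen before $y'$, then $\rho=\dist(G_y,G_{y'})\ge r(y)/(24d)$. The Lipschitz property gives $\frac34r(y')\le\frac54r(y)+\rho\le31d\rho$. Thus $\rho\ge\max\{r(y),r(y')\}/(42d)$.

\medskip\noindent\emph{Step 3: random signs.}
Define
\[
g_y(x)=L_0\big(r(y)-100\,d\,\dist(x,G_y)\big)_+^\alpha .
\]
These functions have disjoint supports, and each has H\"older coefficient at most $L/2$. Every signed sum $\sum_y\pm g_y$ therefore defines a member of $\mH(S,\alpha,L)$. Put $s_y^2=\sum_ig_y(x_i)^2$. The support of $g_y$ lies in the open ball of radius $r(y)$ about $y$, so $s_y\le1$. Since $r\le\frac54r(y)$ on $G_y$, we also have $s_y^2\ge\frac{16}{25}\mu(G_y)$.

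Choose the signs independently and uniformly. The only information on the sign of $g_y$ is one $N(\pm s_y,1)$ observation. Any guess of it is wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. A wrong sign costs at least $s_y^2$ in squared error along the direction $g_y$, and these directions are orthogonal. Hence $nR_n\ge\Phi(-1)\sum_ys_y^2\ge c_0\mu(X)$. Together with \eqref{mu}, this proves the lemma. \qed

\section{Proof of Lemma \ref{lem:oracle}}\label{pf:oracle}

Let $P_m$ be the projection onto the span of $V_m$ and $\theta_0$. This span has dimension at most $2H(m)$, so $\E_0e^{\|P_m\xi\|^2/4}\le e^{H(m)}$. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$,
\[
\|P_m\xi\|^2\le8H(m)+4u\qquad\text{for all }m .
\]
We work on this event. Write $r=\|\theta-\theta_0\|$. The posterior density is proportional to $e^{I(m,\theta)}$, where
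\[
I(m,\theta)=\langle\xi,\theta-\theta_0\rangle-r^2/2+\|\theta_0\|-\|\theta\|-12H(m).
\]
We have $|\langle\xi,\theta-\theta_0\rangle|\le\|P_m\xi\|^2+r^2/4$ and $\big|\|\theta_0\|-\|\theta\|\big|\le r\le r^2/8+2$. Therefore
\[
-r^2-20H(m)-4u-2\ \le\ I(m,\theta)\ \le\ -r^2/8-4H(m)+4u+2 .
\]
Integrating the lower bound over $V_{m^*}$ shows that the normalizing constant is at least $e^{-24u-2}$. Since $16\pi\le e^4$, the upper bound gives
\[
\sum_m\int_{V_m}e^{r^2/16+H(m)+I(m,\theta)}\,d\theta\le e^{4u+2}\sum_me^{-3H(m)}(16\pi)^{H(m)/2}\le e^{4u+2}.
\]
As $u\ge1$, the posterior expectation of $e^{r^2/16+H(m)}$ is at most $e^{32u}$. Markov's inequality completes the proof. \qed

\end{document}
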